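# How Much Imbalance Does IRLS Need? An Exact Threshold for Noiseless Mixtures of Random Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential methods for mixed linear regression, such as Mix-IRLS, extract one component at a time by iteratively reweighted least squares (IRLS). We determine how much imbalance this step requires. Our setting has noiseless responses, Gaussian covariates, $n\ge Cd$ samples, and any fixed number of nearly orthonormal regression vectors, for instance random vectors in high dimension. The answer is an explicit index $\Gamma(p)$ of the mixture proportions.

If $\Gamma(p)>1$, IRLS from a bounded, uninformed start never comes close to any component. This holds for all weights in $[0,1]$ that are nonincreasing in the absolute residual and have mean bounded below, even if they are chosen anew at each step with knowledge of the truth. If $\Gamma(p)<1$, a simple scheme in the same class converges to a component from almost every start. The case $\Gamma(p)=1$ has measure zero. In terms of the largest proportion, $p_1>1/4$ always suffices, $p_1<0.1147\ldots$ never does, and both constants are sharp.

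*keywords: mixture regression model, robust regression, iteratively reweighted least squares, lower bounds*

## 1 Introduction

In mixed linear regression (MLR), each response is produced by one of $K$ unknown linear models, and the labels are hidden. Zilber and Nadler [ZN23] observed that unequal proportions can make this problem easier. Their Mix-IRLS method treats all but the dominant component as outliers, fits that component by IRLS, removes its samples, and repeats. An earlier sequential method, based on random sampling, is due to Banks et al. [BHK09].

The guarantee in [ZN23] concerns two components, infinitely many samples, and a dominant proportion above $2/3$. Their simulations succeed well outside this range. One may therefore ask how far the requirement can be lowered, whether by a better analysis, a better weight function, or a better schedule for its scale.

In this paper we answer this question for the noiseless version of the model simulated in [ZN23], where the covariates and the regression vectors are Gaussian. The proportions $p$ are fixed, and $d$ and $n/d$ exceed suitable constants. We define an index $\Gamma(p)$ by a one-dimensional maximization, and prove that it separates failure from success.

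Our main result is the lower bound. When $\Gamma(p)>1$, we construct a single region that is far from all components and that no reweighting rule can leave. The rule must only be monotone in the absolute residual and keep a fixed fraction of the total weight. A random start enters this region after one step, and exponentially many restarts do not help. Conversely, when $\Gamma(p)<1$, IRLS with Gaussian weights at a small data-driven scale finds a component from almost every start.

It follows that the dominant component need not be a majority: anything above a quarter suffices, for every $K$. On the other hand, being much larger than every other component does not suffice. A component holding $11\%$ of the data is out of reach, even if each of the others is a thousand times smaller.

The reason is an inverse-square law. Under a Gaussian design, each component pulls on the current estimate, and no choice of weights makes this pull decay faster than the inverse square of the distance. Narrow weights attain this rate, and IRLS then climbs a Coulomb potential. The index $\Gamma$ detects whether this potential has a spurious stable point. Most of the work lies in showing that when $\Gamma>1$, no other weights, and no alternation between weights, can get around that point.

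**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the $\ell_1$ norm. Gradients are taken in $\theta$. The constants $c,C>0$ may change between lines and never depend on $n$ or $d$.

## 2 Problem Setup

We observe $n$ i.i.d. samples
$$y_i=x_i^\top\beta_{c_i},\qquad x_i\sim\mathcal N(0,I_d),\qquad \mathbb P[c_i=k]=p_k, \tag{1}$$
where $c_i$ is independent of $x_i$, $p_1\ge\dots\ge p_K>0$, and $d>K$. Let $r_i(\theta)=y_i-x_i^\top\theta$ and $\operatorname{dist}(\theta)=\min_k\|\theta-\beta_k\|$.

The vectors $\beta_k$ are *$\eta$-orthonormal* if their Gram matrix is within $\eta$ of $I_K$ in operator norm. For fixed $K$ and $\eta$, independent $\mathcal N(0,I_d/d)$ vectors are $\eta$-orthonormal with probability at least $1-Ce^{-cd}$. Up to scaling, these are the vectors simulated in [ZN23].

A *weight function* is a nonincreasing map $w:[0,\infty)\to[0,1]$ that is positive near zero. A sequence $\theta_0,\theta_1,\dots$ is a *$(\kappa,\eta)$-trajectory* if for every $t$ there is a weight function $w_t$ such that
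$$\frac1n\sum_i w_t(|r_i(\theta_t)|)\ge\kappa,\qquad \Big\|\theta_{t+1}-\arg\min_\theta\sum_i w_t(|r_i(\theta_t)|)\,r_i(\theta)^2\Big\|\le\eta. \tag{2}$$
The functions $w_t$ and the perturbations may depend on anything, including the labels and the $\beta_k$.

This definition covers the IRLS loop of Mix-IRLS, whose median scaling bounds the mean weight from below. It also covers iterative trimming and Huber, Tukey or smoothed $\ell_q$ weights, under any schedule of scales that respects (2).

We now define the index. The function $g(z)=z(1-z)^{3/2}$ increases on $[0,2/5]$ and decreases on $[2/5,1]$. For $0<\xi\le3/5$, define $z(\xi)\in\mathbb R^K$ by
$$z_1=\xi,\qquad g(z_k)=\frac{p_k}{p_1}\,g(\xi)\ \text{ with }\ z_k\in(0,2/5]\quad(k\ge2). \tag{3}$$
Then set
$$\Gamma(p)=\max_{0<\xi\le3/5}L(z(\xi)),\qquad L(z)=\frac{\|z\|_1^2+\|z\|^2}{2\|z\|_1}. \tag{4}$$
The index depends only on the ratios $p_k/p_1$, so it also applies to unnormalized proportions.

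## 3 The Small-Scale IRLS Method

The scheme that attains the threshold uses Gaussian weights, with the scale set so that the mean weight is a small constant $\kappa$. Let
$$\hat F(\theta,h)=\frac1n\sum_i e^{-r_i(\theta)^2/2h^2},\qquad \hat h(\theta)=\inf\{h>0:\hat F(\theta,h)\ge\kappa\}.$$

> **Algorithm 1.** Input: the samples, a start $\theta_0$, and parameters $\kappa>0$, $\nu\ge0$. For $t=0,1,\dots$:
> 1. Set $h_t=\hat h(\theta_t)$. If $h_t=0$, remain at $\theta_t$ from now on.
> 2. Let $\theta'$ be the least squares fit with weights $e^{-r_i(\theta_t)^2/2h_t^2}$.
> 3. Let $v$ be a unit eigenvector for the largest eigenvalue of $\nabla^2\hat F(\theta_t,h_t)$. Let $\theta_{t+1}$ maximize $\hat F(\cdot,h_t)$ among $\theta'$ and $\theta'\pm\nu h_tv$.

With $\nu=0$ this is plain IRLS. It is the standard iteration [SY06] for an S-estimator [RY84], tuned to fit only a small part of the data. The optional nudge $\nu>0$ serves only to obtain a rate that is uniform over starts.

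## 4 The Imbalance Threshold

We begin with the lower bound.

**Theorem 4.1.** *Suppose $\Gamma(p)>1$. For every $\kappa>0$ and $R\ge2$ there are $\eta,c,C>0$, depending only on $p,\kappa,R$, such that the following holds. Let the $\beta_k$ in (1) be $\eta$-orthonormal and let $n\ge Cd$. Then, with probability at least $1-Ce^{-cn}$, every $(\kappa,\eta)$-trajectory with $\|\theta_0\|\le R$ and $\max_k|\theta_0^\top\beta_k|\le\eta$ satisfies*
$$\operatorname{dist}(\theta_t)\ge0.7\qquad\text{for all }t.$$

For comparison, the zero vector is at distance about $1$ from each component. The next theorem shows that the condition $\Gamma(p)>1$ is tight.

**Theorem 4.2.** *Suppose $\Gamma(p)<1$. There are $\kappa_0,\eta>0$ depending only on $p$ such that, for each $\kappa\in(0,\kappa_0]$, there are $\nu_0,c,C>0$ depending only on $p,\kappa$ with the following property. Let the $\beta_k$ in (1) be $\eta$-orthonormal and let $n\ge Cd$. Then, with probability at least $1-Ce^{-cn}$:*

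*(a) With $\nu=0$, Algorithm 1 converges to one of the $\beta_k$ from Lebesgue-almost every $\theta_0$.*

*(b) With $0<\nu\le\nu_0$, it does so from every $\theta_0$, and $\operatorname{dist}(\theta_t)\le(2/\kappa)\,e^{-c\nu^2t}\operatorname{dist}(\theta_0)$.*

We next describe what the largest proportion alone implies. Let
$$\psi(a)=\frac{a(1-a)^2}{(1+a^2)^{3/2}},\qquad \bar a=\frac{\sqrt{17}-3}{4}=0.2807\ldots,\qquad p_*=\frac{\psi(\bar a)}{1+\psi(\bar a)}=0.1147\ldots$$
The point $\bar a$ solves $2a^2+3a=1$ and maximizes $\psi$ on $[0,1]$.

**Theorem 4.3.** *If $p_1>1/4$ then $\Gamma(p)<1$. If $p_1<p_*$ then $\Gamma(p)>1$. For each value of $p_1$ in $(p_*,1/4)$, both outcomes occur for suitable $K$ and $p_2,\dots,p_K$. For each $K$, the set $\{p:\Gamma(p)=1\}$ has measure zero.*

The proofs appear in Appendix A.

**Remark 4.4 (Restarts).** Let the $\beta_k$ be i.i.d. $\mathcal N(0,I_d/d)$. A start of norm at most $R$ that is independent of them satisfies the hypothesis of Theorem 4.1 with probability at least $1-2Ke^{-\eta^2d/2R^2}$. Hence $e^{cd}$ such starts all fail with high probability. Starting from ordinary least squares also fails, since $w\equiv1$ is a weight function.

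**Remark 4.5 (Recovering all components).** Suppose $\Gamma(p_k,\dots,p_K)<1$ for every $k$. Then, in the setting of Theorem 4.2, running Algorithm 1 sequentially recovers all components exactly, without knowledge of $K$; see Appendix A.3. A sufficient condition is
$$p_k>\tfrac14(p_k+\dots+p_K)\qquad\text{for all }k,$$
which holds for all the proportions simulated in [ZN23]. If instead $\Gamma(p_k,\dots,p_K)>1$, Theorem 4.1 applies once the $k-1$ largest components have been removed.

**Remark 4.6 (Two components).** Any two distinct vectors become orthonormal after a translation and a dilation, and Algorithm 1 is equivariant under both. Theorem 4.2 therefore covers every two-component mixture (1), including the range $1/2\le p_2/p_1\le1$ that [ZN23] left open for their algorithm.

**Comparison to prior work.** Shen and Sanghavi [SS19] proved local convergence of iterative trimming in MLR. Their global algorithm searches a net in an estimated subspace. Theorem 4.1 shows that when $\Gamma>1$, random starts cannot replace such an initialization. For unions of subspaces, [LZ14, TV17] give dominance conditions under which the global minimizer of a robust objective is a true component. Our results concern what the iterations can reach.

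Müller and Garlipp [MG05], following Morgenthaler, identify regression clusters with local maxima of a redescending objective and study its small-scale limit. Our potential is such a limit. The Gaussian-weight moment formulas that we use also appear in [CQW26].

Under adversarial response corruption, the IRLS guarantee of [MGJK19] needs about $81\%$ clean samples, and $\ell_1$ regression needs about $76\%$ [DMT07]. Under oblivious corruption, any constant fraction suffices [dNS21]. Competing random regression models lie strictly between these cases. To our knowledge, no earlier work gives a condition on the proportions that is both necessary and sufficient for this class of methods.

## 5 Summary and Discussion

Outside a null set of proportions, we characterized when monotone reweighting can extract a component from a noiseless Gaussian mixture of nearly orthonormal regressions. The obstruction belongs to the method: the same mixtures can be learned in polynomial time by moment methods [YCS16, CQW26].

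Theorem 4.1 does not cover steps that keep a vanishing fraction of the samples, such as the refit of Mix-IRLS on $\rho d\ll n$ points. Nor does it cover simultaneous updates of several components, such as the second phase of Mix-IRLS. We have not optimized the constant in $n\ge Cd$. The threshold for noisy responses or correlated regression vectors remains open.

## A Proofs of Theorems 4.1–4.3

We first describe one IRLS step in the population. For a weight function $w$, $s>0$ and $\zeta\sim\mathcal N(0,1)$, let
$$B(s)=\mathbb E[w(s|\zeta|)],\qquad A(s)=\mathbb E[w(s|\zeta|)\zeta^2],\qquad M(s)=\mathbb E[w(s|\zeta|)\zeta^4],\qquad D=B-A.$$
Both $A$ and $B$ are positive and nonincreasing. Differentiating the $\mathcal N(0,s^2)$ density gives
$$(sB)'=A,\qquad (s^3A)'=s^2M,\qquad D=-sB'\ge0,\qquad (sD)'=-sA'=3A-M\ge0. \tag{5}$$
Let $\delta_k=\beta_k-\theta$, $\sigma_k=\|\delta_k\|$, $r=y-x^\top\theta$ and $\bar B=\sum_kp_kB(\sigma_k)$. Writing $w$ for $w(|r|)$, and decomposing $x$ along $\delta_k$ in component $k$,
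$$\mathbb E[w]=\bar B,\qquad \mathbb E[wrx]=\sum_kp_kA(\sigma_k)\delta_k,\qquad \mathbb E[wxx^\top]=\bar BI-\sum_kp_kD(\sigma_k)\frac{\delta_k\delta_k^\top}{\sigma_k^2}. \tag{6}$$
The population update is $T_w(\theta)=\theta+\mathbb E[wxx^\top]^{-1}\mathbb E[wrx]$. Since $\mathbb P[|\zeta|\le\kappa/4]\le\kappa/4$,
$$\mathbb E[w]\ge\kappa/2\quad\Longrightarrow\quad \mathbb E[wxx^\top]\succeq(\kappa/4)^3I. \tag{7}$$

Fix orthonormal vectors $e_1,\dots,e_K$, and identify $a\in\mathbb R^K$ with $\sum_ka_ke_k$. Define
$$V(\theta)=\sum_k\frac{p_k}{\|\theta-e_k\|},\qquad \Delta_k(\theta)=\theta^\top(e_1-e_k).$$
Call $\theta\notin\{e_1,\dots,e_K\}$ *stable* if $\nabla V(\theta)=0$ and $\nabla^2V(\theta)\preceq0$.

Finally, let $G(z)=(\|z\|_1-1)^2+\|z\|^2-1=2\|z\|_1(L(z)-1)$. For nonzero $z\in[0,1)^K$ we have $\|z\|^2<\|z\|_1$. Therefore
$$L(z)\ge1\ \Longrightarrow\ \|z\|_1>1\ \Longrightarrow\ \text{raising any coordinate of $z$ strictly raises }G. \tag{8}$$

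We rely on four lemmas, proved in Appendices A.4–A.7.

**Lemma A.1.** *Every stable point is a probability vector $a$ with $\max_ka_k\le\bar a$ and $\|a\|^2\le1/4$. If a stable point exists, then $p_1\le1/4$.*

**Lemma A.2.** *A stable point exists if and only if $\Gamma(p)\ge1$. If $\Gamma(p)>1$, there is a positive probability vector $b$ with $b_1\le0.281$ and $\|b\|^2\le0.251$ such that*
$$b_k<b_1\quad\text{and}\quad\frac{b_k\|b-e_k\|^3}{p_k}<\frac{b_1\|b-e_1\|^3}{p_1}\qquad\text{for all }k\ge2. \tag{9}$$
*Moreover, $b_k$ takes the same value for all $k\ge2$ with $p_k=p_1$.*

**Lemma A.3.** *Let $\beta_k=e_k$, let $b$ be as in Lemma A.2, and suppose $0\le\Delta_k(\theta)\le\Delta_k(b)$ for all $k$. For every weight function $w$, the point $\theta^+=T_w(\theta)$ equals $(1-\Lambda)\theta+\Lambda m$ for some $\Lambda\in(0,1]$ and probability vector $m$. It satisfies*
$$0\le\Delta_k(\theta^+)<\Delta_k(b)\qquad(k\ge2),$$
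*and the left inequality is strict when $p_k<p_1$.*

**Lemma A.4.** *Let $\mathcal F$ be the class of functions $\phi:\mathbb R\to[-1,1]$ whose superlevel sets are unions of at most two intervals. For every $\epsilon>0$ and $K$ there are $c,C$ such that, if $n\ge Cd$, then with probability at least $1-Ce^{-cn}$,*
$$\Big\|\frac1n\sum_{i:c_i=k}\phi(x_i^\top v)\,x_i^{\otimes j}-p_k\,\mathbb E\big[\phi(x^\top v)\,x^{\otimes j}\big]\Big\|\le\frac{\epsilon}{K}$$
*simultaneously for all $k$, $\phi\in\mathcal F$, $v\in\mathbb R^d$ and $j\in\{0,1,2\}$.*

In outline, Lemma A.2 converts $\Gamma>1$ into a point $b$. Lemma A.3, the core of the argument, shows that $b$ is the corner of a region that is invariant for all weights. Lemma A.4 transfers this to finite samples. When $\Gamma<1$, the absence of stable points lets Algorithm 1 drive its scale to zero.

### A.1 Proof of Theorem 4.1

By polar decomposition, there are orthonormal $e_k$ with $\|\beta_k-e_k\|\le\eta$. Let $T_w$ denote the population update for the components $e_k$. Put
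$$\Omega_1=\{\theta:\ \|\theta\|\le R,\ \ 0\le\Delta_k(\theta)\le\Delta_k(b)\text{ for all }k\}.$$
Let $\Omega$ be the union of the images of $\Omega_1$ under the swaps $e_1\leftrightarrow e_j$ with $p_j=p_1$. By (14) below, $\Omega$ is at distance at least $0.719$ from every $e_k$.

Each $T_w$ maps $\Omega$ into its interior. Indeed, for $\theta\in\Omega_1$, Lemma A.3 makes every constraint strict at $\theta^+$, except possibly $\Delta_j\ge0$ for indices with $p_j=p_1$. A point near $\theta^+$ then lies in the copy of $\Omega_1$ indexed by its largest coordinate. The other copies follow by symmetry.

Consider the pairs $(\theta,w)$ with $\theta\in\Omega$ and $\bar B\ge\kappa/2$. Up to a rotation fixing the $e_k$, we may take $\theta\in\mathbb R^{K+1}$. By Helly's selection theorem, these pairs form a sequentially compact set under pointwise convergence of $w$. On this set $T_w(\theta)$ is continuous, by dominated convergence and (7). Hence there is $r_0>0$, independent of $d$, such that $\Omega$ contains the ball of radius $r_0$ around every such $T_w(\theta)$.

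Now work on the event of Lemma A.4. Suppose $\theta_t$ is within $\sqrt K(1+R)\eta$ of some $\theta\in\Omega$. This holds for $t=0$, by projecting $\theta_0$ orthogonally to the $e_k$.

By (5), the quantities in (6) are Lipschitz in the $\delta_k$ on $1/2\le\|\delta_k\|\le R+2$, uniformly in $w$ and $d$. Also $w_t(|\cdot|)\in\mathcal F$. So their empirical versions at $\theta_t$ are within $C(\eta+\epsilon)$ of their population values at $\theta$ with components $e_k$.

For small $\eta$ and $\epsilon$, (2) gives $\bar B\ge\kappa/2$, and then (7) gives
$$\|\theta_{t+1}-T_{w_t}(\theta)\|\le C(\eta+\epsilon)<r_0.$$
Thus $\theta_{t+1}\in\Omega$. By induction, $\operatorname{dist}(\theta_t)\ge0.719-C\eta\ge0.7$ for all $t$. ∎

### A.2 Proof of Theorem 4.2

**Population landscape.** Let $F=\mathbb E\hat F$, $f_k=h/\sqrt{h^2+\sigma_k^2}$, $f=\max_kf_k$ and $v_k=f_k\delta_k/h$. Then
$$F=\sum_kp_kf_k,\qquad h\nabla F=\sum_kp_kf_k^2v_k,\qquad h^2\nabla^2F=\sum_kp_kf_k^3\,(3v_kv_k^\top-I).$$
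We claim that there are $\kappa_0\le p_K/4$ and $\eta,c>0$ such that $F\le2\kappa_0$ implies
$$\|h\nabla F\|\ge cf^2\qquad\text{or}\qquad\lambda_{\max}(h^2\nabla^2F)\ge cf^3. \tag{10}$$
Otherwise there is a sequence of counterexamples with $\kappa_0,\eta,c\to0$. We may place them in $\mathbb R^{K+1}$ with $\beta_k\to e_k$. Since $f\le F/p_K\to0$, we have $f_k/f-\operatorname{dist}(\theta)/\sigma_k\to0$ and $v_k-\delta_k/\sigma_k\to0$. Along a subsequence, one of three cases holds.

- If $\|\theta\|\to\infty$, then $\|h\nabla F\|/f^2\to1$.
- If $\theta\to e_k$, then $\|h\nabla F\|/f^2\to p_k$.
- If $\theta$ tends to any other point, that point is stable.

The first two cases contradict $c\to0$, and the third contradicts Lemma A.2. This proves (10).

**Empirical landscape.** Let $\rho_i=r_i(\theta)/h$ and $W=\frac1n\sum_ie^{-\rho_i^2/2}x_ix_i^\top$. By Lemma A.4, each of $\hat F$, $h\nabla\hat F$, $h^2\nabla^2\hat F$ and $W$ is within $\epsilon$ of its mean for all $(\theta,h)$. We take $\epsilon$ small in terms of $p$ and $\kappa$.

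Let $\mathcal U=\mathbb R^d\setminus\{\beta_1,\dots,\beta_K\}$. Letting $h\to0$ shows that $\hat h(\beta_k)=0$, and that at most $\epsilon n$ residuals vanish at any $\theta\in\mathcal U$. Hence on $\mathcal U$ the scale $\hat h$ is the unique root of $\hat F=\kappa$, and it is real analytic.

At $h=\hat h(\theta)$ we have $\kappa/2\le F\le2\kappa$, so $\kappa/2\le f\le1/2$. Together with (7) and (10), this gives constants $c_0,c_1>0$, independent of $\epsilon$, with
$$\tfrac\kappa2\operatorname{dist}(\theta)\le\hat h(\theta)\le\operatorname{dist}(\theta),\qquad c_1I\preceq W\preceq2I,\qquad\max\big\{\|h\nabla\hat F\|,\ \lambda_{\max}(h^2\nabla^2\hat F)\big\}\ge c_0. \tag{11}$$

**Descent.** The weighted fit is $\theta'=\hat T(\theta):=\theta+h^2W^{-1}\nabla\hat F$. Convexity of $u\mapsto e^{-u/2}$ gives
$$\hat F(\theta',h)\ge\kappa+\frac{(\theta'-\theta)^\top W(\theta'-\theta)}{2h^2}\ge\kappa+\frac{c_1\|\theta'-\theta\|^2}{2h^2}. \tag{12}$$
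Since $0\le\partial\hat F/\partial\log h\le1$, for any point $\theta''$ and any $\gamma\ge0$,
$$\hat F(\theta'',h)\ge\kappa+\gamma\quad\Longrightarrow\quad\hat h(\theta'')\le e^{-\gamma}h. \tag{13}$$
By (12) and $\hat F\le1$, each step has length at most $Ch_t$. So if $h_t\to0$, then (11) shows that $\theta_t$ converges to a single $\beta_k$.

**Part (b).** If $\|\theta'-\theta\|\ge\nu h$, then (12) gives a gain of $c_1\nu^2/2$ in $\hat F$. Otherwise $\|h\nabla\hat F\|\le2\nu<c_0$, so $h^2v^\top\nabla^2\hat Fv\ge c_0$ at $\theta$.

The third directional derivatives of $F$ are bounded by $C/h^3$. Hence, within distance $2\nu h$ of $\theta$, this curvature is at least $c_0-2\epsilon-C\nu\ge c_0/2$. One of the points $\theta'\pm\nu hv$ therefore gains at least $c_0\nu^2/4$. In both cases (13) gives $h_{t+1}\le e^{-c\nu^2}h_t$, and (11) gives the stated rate.

**Part (a).** The sequence $h_t$ is nonincreasing. Suppose its limit is positive. By (11), the iterates stay in a compact subset of $\mathcal U$, where the step length is comparable to $\|\nabla\ell\|$ for $\ell=\log\hat h$. By (12) and (13),
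$$\ell(\theta_t)-\ell(\theta_{t+1})\ge c'\|\nabla\ell(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|$$
for some $c'>0$ that may depend on the orbit.

We now argue as in [AMA05]. Near an accumulation point $\theta^*$, the Łojasiewicz inequality for analytic functions bounds $|\ell-\ell(\theta^*)|^\vartheta$ by a multiple of $\|\nabla\ell\|$, for some $\vartheta\in(0,1)$. Each step taken near $\theta^*$ is thus bounded by a multiple of the decrease in $(\ell-\ell(\theta^*))^{1-\vartheta}$. These bounds telescope, so $\theta_t\to\theta^*$, a fixed point of $\hat T$.

At any fixed point in $\mathcal U$ we have $\nabla\hat F=0$ and $\nabla\hat h=0$. The Jacobian of $\hat T$ there is
$$I+W^{-1}h^2\nabla^2\hat F=W^{-1}\cdot\frac1n\sum_i\rho_i^2e^{-\rho_i^2/2}x_ix_i^\top.$$
By (11) it has an eigenvalue above $1$. It is invertible, because at least $d$ residuals are nonzero and the $x_i$ are almost surely in general position.

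We conclude as in [LPP+19]. By the center-stable manifold theorem [Shu87, Theorem III.7], such a fixed point has a neighborhood in which the points whose orbits never leave lie on a manifold of dimension below $d$. Countably many of these neighborhoods cover all fixed points. If a fixed point exists, the Jacobian determinant of $\hat T$ is a nonzero analytic function on the connected set $\mathcal U$, so preimages of null sets are null. Hence the starts with $\lim h_t>0$ form a null set. ∎

### A.3 Proof of Theorem 4.3 and Remark 4.5

*Proof of Theorem 4.3.* The first claim follows from Lemmas A.1 and A.2.

For the second, $z_k\ge g(z_k)$ gives $\|z(\xi)\|_1\ge\xi+\frac{1-p_1}{p_1}g(\xi)$. Thus $G(z(\xi))>0$ whenever
$$\xi+\frac{1-p_1}{p_1}\,g(\xi)>1+\sqrt{1-\xi^2}.$$
Substituting $\xi=2a/(1+a^2)$ with $0<a\le1/3$, this reads $p_1/(1-p_1)<\psi(a)$. Take $a=\bar a$.

Now fix $p_1\in(p_*,1/4)$. If $p_1=\dots=p_4$, then $K\ge5$. The first four coordinates of $z(2/5)$ equal $2/5$, and on their own they give $G=0$. By (8), $\Gamma(p)>1$.

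Alternatively, take $p_2=\dots=p_K$, and suppose that $\Gamma\ge1$ for arbitrarily large $K$. Choose $\xi_K$ with $G(z(\xi_K))=0$. For $k\ge2$ we have $z_k=O(1/K)$ and $z_k/g(z_k)\to1$. Any limit point $\xi$ of $\xi_K$ therefore turns the last display into an equality. Then $p_1/(1-p_1)\le\psi(\bar a)$, a contradiction.

Finally, by (8), if $\Gamma\ge1$ then raising $p_K/p_1$ with the other ratios fixed makes $\Gamma>1$. Each such line meets $\{\Gamma=1\}$ at most once, so this set is null. ∎

*Proof of Remark 4.5.* By (8), a sub-mixture with smallest index $k$ and $\Gamma\ge1$ would force $\Gamma(p_k,\dots,p_K)\ge1$. So every sub-mixture has $\Gamma<1$. Given their number, the samples of a sub-mixture are i.i.d. from it. By a union bound, Theorem 4.2 holds for all sub-mixtures at once.

Run Algorithm 1 on the $n'$ active samples, from a random start with a density. After each step, fit least squares to the $\lceil\kappa n'\rceil$ samples with smallest absolute residuals.

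Almost surely $r_i(\beta_k)\ne0$ whenever $c_i\ne k$. So after finitely many steps the selected samples all come from the limiting component, and the fit is exact. Conversely, only a true component fits that many samples exactly, as shown in Appendix A.2. Record it, delete the samples with zero residual, and repeat until none remain. ∎

### A.4 Proof of Lemma A.1

The condition $\nabla V=0$ says that $\theta=a$ is the probability vector with $a_k\propto p_k/\sigma_k^3$. In particular $\sum_ka_k\delta_k=0$ and $K\ge2$. As in Earnshaw's theorem in electrostatics, the Hessian condition is
$$\sum_ja_j\,\delta_j\delta_j^\top/\sigma_j^2\preceq I/3.$$
Let $s=\|a\|^2$ and $\varrho_k=\sigma_k^2/(1-s)=1+2(s-a_k)/(1-s)$, so that $\sum_ka_k\varrho_k=1$. Test the Hessian condition on $\delta_k/\sigma_k$, and apply Cauchy–Schwarz to the terms $j\ne k$:
$$\frac13\ge a_k+\frac{a_k^2\sigma_k^2}{\sum_{j\ne k}a_j\sigma_j^2}=\frac{a_k}{1-a_k\varrho_k}.$$
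Hence $a_k(3+\varrho_k)\le1$. Since $\varrho_k\ge(1-a_k)^2/(1-a_k^2)$, we get $2a_k^2+3a_k\le1$, that is, $a_k\le\bar a$.

The function $u\mapsto u\,(4+2(s-u)/(1-s))$ increases on $[0,1/3]$, and it is at most $1$ at $u=\max_ka_k\ge s$. Evaluating it at $u=s$ gives $s\le1/4$.

By Jensen's inequality, $p_k=a_k\varrho_k^{3/2}/\sum_ja_j\varrho_j^{3/2}\le a_k\varrho_k^{3/2}$. If $\varrho_k\le1$, this is at most $\varrho_k/(3+\varrho_k)\le1/4$. Otherwise $a_k=s(1-u)$ with $u\in(0,1)$, and $\varrho_k\le1+2u/3$. Then $p_k\le s(1-u)e^u\le1/4$. ∎

### A.5 Proof of Lemma A.2

**Critical points.** These lie in the open unit ball of the span of the $e_k$. There the Hessian is block diagonal and negative definite orthogonally to the span, so we work in $\mathbb R^K$.

Use the coordinates $z=2a/(1+\|a\|^2)$, and put $S=2/(1+\|a\|^2)=1+\sqrt{1-\|z\|^2}$. Then
$$V=\frac{U(z)}{\Theta(\|z\|^2)},\qquad U(z)=\sum_k\frac{p_k}{\sqrt{1-z_k}},\qquad\Theta=\sqrt{2/S}.$$
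By Appendix A.4, a point is critical exactly when $z>0$, $g(z_k)\propto p_k$, and $\|z\|_1=S$. By (8), the last condition is equivalent to $L(z)=1$.

**Stability.** At a critical point with value $V_0$, the Hessian of $V$ is a positive multiple of that of $U-V_0\Theta$. There $\partial_kU=2V_0\Theta'z_k$ and $\partial_k^2U=\frac{3}{2(1-z_k)}\partial_kU$. So the point is stable if and only if $\operatorname{diag}(q)+\chi zz^\top\succeq0$, where
$$q_k=\frac{2-5z_k}{2(1-z_k)}=\frac{z_kg'(z_k)}{g(z_k)},\qquad\chi=\frac{2\Theta''}{\Theta'}=\frac{5S-3}{2S(S-1)^2}>0.$$
This holds automatically if all $z_k\le2/5$.

Suppose instead that some $z_j>2/5$. Testing on vectors orthogonal to $z$ with two nonzero entries shows that stability requires $z_k<2/5$ for all $k\ne j$. Given this, the matrix has at least $K-1$ positive eigenvalues. Stability is then equivalent to a nonnegative determinant, that is, to $\chi^{-1}+\sum_kz_k^2/q_k\le0$.

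Let $J=\sum_kz_k^2/(2-5z_k)$ and $Z=3(5S-3)J+S(3S-1)$. We have
$$\sum_k\frac{z_k}{q_k}=S+3J,\qquad\sum_k\frac{z_k^2}{q_k}=\frac25S(2-S)+\frac65J.$$
It follows that
$$\chi^{-1}+\sum_k\frac{z_k^2}{q_k}=\frac{2Z}{5(5S-3)},\qquad\sum_k(S-1+z_k)\frac{z_k}{q_k}=\frac Z5.$$
In this case, then, stability is equivalent to $Z\le0$.

**A stable point implies $\Gamma\ge1$.** By Lemma A.1, all $z_k<3/5$. Suppose $z_j=2/5+u$ with $u>0$ and $j\ne1$. We have
$$\log\frac{g(2/5+u)}{g(2/5-u)}=2\operatorname{artanh}\frac{5u}2-3\operatorname{artanh}\frac{5u}3\ge0.$$
Since $g(z_1)\ge g(z_j)$, it follows that $z_1\in[2/5-u,\,2/5)$. Consequently
$$J\ge\frac{(2/5-u)^2-(2/5+u)^2}{5u}=-\frac8{25}>-\frac13.$$
This gives $Z>3(S-1)^2>0$, a contradiction. So $z_k\le2/5$ for all $k\ge2$. The point therefore lies on the curve (3), and $\Gamma\ge1$.

**The converse.** Suppose $\Gamma\ge1$. Since $L(z(\xi))\to0$ as $\xi\to0$, there is $\xi_0$ with $L(z(\xi_0))=1$ and $L(z(\xi))\le1$ for $\xi<\xi_0$. Every such $z(\xi_0)$ is critical, and we show that it is stable.

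This is immediate if $\xi_0\le2/5$. Otherwise $z_k<2/5$ for $k\ge2$, and the curve is smooth near $\xi_0$ with $z_k'=(q_1/\xi)\,z_k/q_k$. So
$$0\le\frac{d}{d\xi}G(z(\xi))\Big|_{\xi_0}=\frac{2q_1}{5\xi_0}Z.$$
As $q_1<0$, we get $Z\le0$.

**Construction of $b$.** If $\Gamma>1$, take $\xi_0=\inf\{\xi:L(z(\xi))>1\}$. Choose $\xi$ close to $\xi_0$ with $L=L(z(\xi))>1$, and set $b=z/\|z\|_1$. This vector is close to a stable point, so Lemma A.1 gives the two numerical bounds.

We have $2b/(1+\|b\|^2)=z/L$, so $b_k\|b-e_k\|^3\propto g(z_k/L)$. If $z_k<z_1$, then
$$\frac{g(z_k/L)}{g(z_1/L)}<\frac{g(z_k)}{g(z_1)}=\frac{p_k}{p_1},$$
which is (9). The equality $z_k=z_1$ with $k\ge2$ occurs only when $p_k=p_1$ and $\xi\le2/5$. In that case, lower all these $z_k$ by the same small amount. Then (9) holds for them because $g$ increases on $[0,2/5]$, and the other strict inequalities persist. ∎

### A.6 Proof of Lemma A.3

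**Step 1: Geometry.** Write $\Delta_k=\Delta_k(\theta)$, $\Delta_k^*=b_1-b_k$ and $\sigma_k^*=\|b-e_k\|$. Note that $\sigma_k^2=\sigma_1^2+2\Delta_k$. We have
$$(e_1-\theta)^\top(e_1-b)=\sum_{k\ge2}b_k(1-\Delta_k)\ge\sum_{k\ge2}b_k(1-\Delta_k^*)=(\sigma_1^*)^2.$$
By Cauchy–Schwarz,
$$\sigma_k\ge\sigma_1\ge\sigma_1^*\ge1-b_1\ge0.719. \tag{14}$$

Define
$$N=\sigma_1^2+2b_1,\qquad f=\sqrt N/\sigma_1^3,\qquad\omega_k=(\sigma_1/\sigma_k)^3\le1.$$
Then $\sigma_k^2\le N$ and $N\ge1+\|b\|^2\ge1+b_1^2$. Since $f$ decreases in $\sigma_1$, we have $f\le\sqrt{1+\|b\|^2}/(\sigma_1^*)^3$. Summing (9) with weights $p_k$ and using Jensen's inequality,
$$b_1(\sigma_1^*)^3/p_1\ge\sum_kb_k(\sigma_k^*)^3\ge(1-\|b\|^2)^{3/2}.$$
Inserting $b_1\le0.281$, $\|b\|^2\le0.251$ and (14), we obtain
$$\frac{2b_1}N\le\frac{2b_1}{1+\|b\|^2}\le0.521,\qquad\omega_k\ge0.33,\qquad f\le2.8,\qquad p_1f\le1.73\,b_1\le\frac12. \tag{15}$$

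**Step 2: A continuation argument.** By (6), $\theta^+-\theta=\sum_k\lambda_k\delta_k$, where
$$\bar B\lambda_k=p_k\Big(A(\sigma_k)+D(\sigma_k)\,\delta_k^\top(\theta^+-\theta)/\sigma_k^2\Big).$$
Let $\Lambda=\sum_k\lambda_k$, and consider the closed conditions
$$\lambda_k\ge0\quad(k\ge1),\qquad\lambda_1-\lambda_k\le\Lambda\Delta_k^*\quad(k\ge2). \tag{16}$$
For $w\equiv1$ we have $\lambda=p$. Then (16) holds, because (9) gives $p_k/p_1>b_k/b_1$ and hence $p_1<b_1$.

Steps 3–6 show that whenever (16) holds, all its inequalities are strict. The vector $\lambda$ varies continuously along the segment of weight functions from $1$ to $w$. It follows that (16) holds strictly for every $w$.

So assume (16). Then $\Lambda>0$, since $\lambda=0$ would give $\theta^+=\theta$ and thus $\lambda_k>0$. Put $m=\lambda/\Lambda$, so that $\theta^+=(1-\Lambda)\theta+\Lambda m$. Summing the second set of conditions gives $m_1\le b_1$.

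Multiplying $w$ by a constant does not change $\lambda$, and the bound $w\le1$ plays no role in this proof. We therefore normalize so that $\Lambda\bar B=1$. Since $sB$ increases and $B$ is nonincreasing,
$$\Lambda sD(s)\le\Lambda sB(s)\le\sqrt N\qquad\text{for }s\le\sqrt N. \tag{17}$$
Define
$$\mu(s,\tau)=A(s)+\Lambda D(s)\,\tau/s^2,\qquad\tau_k=\delta_k^\top(m-\theta),\qquad\mu_k=\mu(\sigma_k,\tau_k).$$
Then $m_k=p_k\mu_k$ and $\tau_k=\tau_1+m_k-m_1+\Delta_k$. Moreover,
$$\sigma_k^2-\tau_k=\sum_{l\ne k}m_l(1+\Delta_k-\Delta_l)\ge0.719\,(1-m_k)\ge0. \tag{18}$$
From $\sum_kp_k\mu_k=1=\Lambda\bar B$ we get
$$1-\Lambda=\Lambda\sum_kp_kD(\sigma_k)\big(1-\Lambda\tau_k/\sigma_k^2\big). \tag{19}$$
By (18), the right side is at least $(1-\Lambda)\,\Lambda\sum_kp_kD(\sigma_k)$. Since $\Lambda\sum_kp_kD(\sigma_k)<1$, this forces $\Lambda\le1$.

**Step 3: Two comparison inequalities.** The first bounds $\mu_k$ from above. Let
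$$\alpha=\Lambda D(\sigma_1)/\sigma_1^2\le f,\qquad\pi=p_1\alpha\le1/2,\qquad u=\max\{-\tau_1,0\}.$$
By (5),
$$0\le\sigma_kD(\sigma_k)-\sigma_1D(\sigma_1)\le\sigma_k\big(A(\sigma_1)-A(\sigma_k)\big).$$
As $\Lambda\tau_k\le\sigma_k^2$, this yields $\mu_k\le A(\sigma_1)+\alpha\omega_k\tau_k$. Since $A(\sigma_1)=\mu_1-\alpha\tau_1$,
$$\mu_k-\mu_1\le\alpha\big[\omega_k(m_k-m_1+\Delta_k)+(1-\omega_k)u\big]. \tag{20}$$
Using $m_k\le p_1\mu_k$,
$$(1-\pi\omega_k)(m_k-m_1)\le\pi\big[\omega_k\Delta_k+(1-\omega_k)u\big]. \tag{21}$$
This is strict if $p_k<p_1$ and $m_k>0$.

The second inequality says that $\mu$ decays at most cubically in $s$, unless it is small. With $t=\Lambda\tau/s^2$, (5) gives
$$s^{-2}\partial_s(s^3\mu)=M+t(3A-M),$$
which is nonnegative for $t\ge0$.

For $t\le0$ we use the classical Gauss–Winckler inequality $M\ge9A^2/(5B)$. To verify it, write the nonincreasing function $w(s\zeta)e^{-\zeta^2/2}$, $\zeta\ge0$, as a mixture of indicators of intervals $[0,\rho]$. Then $B$, $3A$ and $5M$ are the first, third and fifth moments of one measure in $\rho$, and Cauchy–Schwarz applies.

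Since $\mu=A(1-t)+Bt$ and $A\le B$, we conclude that for $t\le0$ and any constant $\varepsilon\ge0$,
$$s^{-2}\partial_s\big[s^3(\mu+\varepsilon)\big]\ge\frac{9A}{5B}\Big(\mu+\varepsilon+\frac23Bt\Big). \tag{22}$$

**Step 4: A bound on $u$.** Let $\ell=\|e_1-m\|\le\sqrt2$. Since $\sigma_1\ge0.719>\ell/2$,
$$-\tau_1=\delta_1^\top(e_1-m)-\sigma_1^2\le\sigma_1(\ell-\sigma_1)\le0.719\,(\ell-0.719).$$
Hence $u\le1/2$. Then (21) and $\pi\le1/2$ give $m_k-m_1\le\max\{\Delta_k,u/2\}\le0.281$. This improves the bound on $\ell$:
$$\ell^2\le(1-m_1)^2+(1-m_1)(m_1+0.281)=1.281\,(1-m_1).$$
Using $\sqrt{1-m_1}\le1-m_1/2$, we obtain
$$-\tau_1\le0.297-0.4\,m_1,\qquad\text{and so}\qquad u\le0.3. \tag{23}$$

**Step 5: Every $m_k$ is positive.** Suppose $m_1=0$. Choose $k$ with $\mu_k\ge1$, and divide (20) by $\mu_k$. The map $\Delta\mapsto\Delta/(\sigma_1^2+2\Delta)^{3/2}$ increases on $[0,b_1]$, so $\alpha\omega_k\Delta_k\le b_1/N\le0.261$. By (15) and (23),
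$$1\le\tfrac12\omega_k+0.261+0.84\,(1-\omega_k)\le0.99,$$
a contradiction. Hence $m_1>0$.

Now suppose $m_k=0$ for some $k\ge2$. For $s\in[\sigma_1,\sigma_k]$, let
$$\tau(s)=\tau_1-m_1+(s^2-\sigma_1^2)/2,\qquad\Phi(s)=s^3\mu(s,\tau(s)).$$
Then $\Phi(\sigma_1)=\sigma_1^3\mu_1(1-\pi)>0$ and $\Phi(\sigma_k)=0$.

At the first zero of $\Phi$ we have $t<0$ and $A=D|t|$, so $D>0$. By (23), $|\tau(s)|\le m_1-\tau_1\le0.466$ there, and hence $t^2\le0.82\,\Lambda$. Then (22) gives
$$s^{-2}\Phi'(s)\ge-\tfrac65A|t|+\Lambda D=D\big(\Lambda-\tfrac65t^2\big)>0.$$
This is impossible at a first zero.

**Step 6: $m_1-m_k<\Delta_k^*$ for $k\ge2$.** Suppose equality holds for some $k$. Put
$$\varepsilon=(b_1-m_1)/p_1\ge0,\qquad\gamma=\tau_1-\tau_k=\Delta_k^*-\Delta_k\ge0.$$
The function $\Psi(s)=s^3(\mu(s,\tau_1)+\varepsilon)$ is nondecreasing on $[\sigma_1,\sigma_k]$. For $\tau_1\ge0$ this was shown in Step 3. For $\tau_1<0$, (17), (22) and (23) give $\Psi'>0$ wherever $\Psi>0.2\sqrt N$, and $\Psi$ starts above this level:
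$$\Psi(\sigma_1)=\sigma_1^3b_1/p_1\ge\sqrt N/1.73.$$

Therefore $\mu(\sigma_k,\tau_1)+\varepsilon\ge\omega_kb_1/p_1$. By (17), replacing $\tau_1$ with $\tau_k$ lowers $\mu$ by at most $\omega_kf\gamma$. Also $b_k=m_k+p_1\varepsilon\ge p_k(\mu_k+\varepsilon)$. With (15), these facts give
$$b_k\ge\frac{p_k}{p_1}\,b_1\,\omega_k\,(1-1.73\,\gamma).$$

Let $v=2\gamma/(\sigma_k^*)^2$. By (15), $v\le0.521$. Since $(\sigma_k^*)^2\le1.251$, convexity of $(1-v)^{3/2}$ on $[0,0.521]$ gives
$$1-1.73\,\gamma\ge1-1.09\,v\ge(1-v)^{3/2}.$$
By (14),
$$\omega_k\ge\Big(\frac{(\sigma_1^*)^2}{(\sigma_1^*)^2+2\Delta_k}\Big)^{3/2}=\Big(\frac{\sigma_1^*}{\sigma_k^*}\Big)^3(1-v)^{-3/2}.$$
Together these give $b_k(\sigma_k^*)^3/p_k\ge b_1(\sigma_1^*)^3/p_1$, contradicting (9).

This completes the continuation argument. In particular, for every $w$ and $k\ge2$,
$$\Delta_k(\theta^+)=(1-\Lambda)\Delta_k+\Lambda(m_1-m_k)<\Delta_k^*.$$

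**Step 7: $\Delta_k(\theta^+)\ge0$.** By (9) and (14), $p_l\omega_l\ge p_1b_l/b_1$ for all $l$. Since $sD$ is nondecreasing, (19) gives
$$1-\Lambda\ge\frac{\pi}{b_1}X,\qquad\text{where }X=\sum_lb_l\,(\sigma_l^2-\Lambda\tau_l). \tag{24}$$
By (14), (18) and $b^\top m\le b_1$, we have $X\ge0.719^2$. Hence $\pi\le0.55\,(1-\Lambda)$.

Since $1-\omega_k\le3\Delta_k/\sigma_1^2$, inequality (21) gives
$$\Lambda(m_k-m_1)\le\frac{\Lambda\pi}{1-\pi}\Big(1+\frac{3u}{\sigma_1^2}\Big)\Delta_k. \tag{25}$$
The coefficient of $\Delta_k$ is at most $0.275\cdot2.75<1$. Therefore, for all $l$,
$$\sigma_l^2-\Lambda\tau_l=\sigma_1^2-\Lambda\tau_1+(2-\Lambda)\Delta_l-\Lambda(m_l-m_1)\ge\sigma_1^2-\Lambda\tau_1.$$

Let $Y=\Lambda u/\sigma_1^2\le0.6$. Our two bounds on $X$ show that $X\ge0.719^2(1+Y)$ for either sign of $\tau_1$. By (24),
$$\pi(1+3Y)\le0.55\cdot\frac{1+3Y}{1+Y}\,(1-\Lambda)\le1-\Lambda.$$
Equivalently, $\pi(\Lambda+3Y)\le(1-\pi)(1-\Lambda)$. So the coefficient in (25) is at most $1-\Lambda$, which means that $\Delta_k(\theta^+)\ge0$.

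Finally, let $p_k<p_1$. If $m_k<m_1$, then $\Delta_k(\theta^+)>0$ directly. Otherwise (21) is strict, hence so is (25), and again $\Delta_k(\theta^+)>0$. ∎

### A.7 Proof of Lemma A.4

For fixed $k$, consider the events $\{c=k,\ x^\top v\in I_1,\ x^\top u\in I_2\}$, where $I_1$ and $I_2$ are unions of at most two intervals. This class has VC dimension $O(d)$.

For such a class, the expected largest deviation of the empirical frequencies is $O(\sqrt{d/n})$ [Ver18, Theorem 8.3.23]. By the bounded differences inequality, for any $\epsilon'>0$ and $n\ge Cd$, all deviations are at most $\epsilon'$ with probability at least $1-Ce^{-cn}$. With the same probability, $\|\frac1n\sum_ix_ix_i^\top-I\|\le\epsilon'$ [Ver18, Theorem 4.6.1].

Let $u$ be a unit vector, and let $[s]$ denote $s$ clipped to $[-H,H]$, where $H\ge1$. Integrating over superlevel sets, the empirical mean of $\mathbf 1\{c=k\}\,\phi(x^\top v)\,[x^\top u]^j$ deviates by $O(H^2\epsilon')$, uniformly in $\phi,u,v$ and $j\le2$.

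The clipping error satisfies $|s^j-[s]^j|\le s^2-[s]^2$. By the two bounds above, the empirical mean of the right side at $s=x^\top u$ is at most $\mathbb E(\zeta^2-H^2)_++O(KH^2\epsilon')$. Choose $H$ large and then $\epsilon'$ small, and take the supremum over $u$. ∎
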